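\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=.75]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\RR{\mathbb R}
\newcommand\KK{\mathbb K}
\newcommand\sP{\mathrm P}
\newcommand\cG{\mathcal G}
\newcommand\cL{\mathcal L}
\newcommand\eps{\varepsilon}
\newcommand\tO{\widetilde O}

\title{Computation of optimal non negative polynomials from data points, in nearly linear time on a segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the least squares fit of $m$ data by a polynomial of degree at most $n$ with values in $[0,R]$ on a segment. We prove that an $\eps$-optimal polynomial, written as a Luk\'acs sum of two weighted squares, can be computed deterministically with $(n+m)\operatorname{polylog}(nmR/\eps)$ operations in exact real arithmetic. The degree is not increased and no positivity margin is assumed. The same bound holds, up to a violation $\eps$ of the constraints, for programs with a fixed number of univariate polynomial unknowns, a priori bounded by $R$, subject to a fixed number of pointwise matrix inequalities of fixed order. Best uniform approximation and atomic norm denoising are examples. The proof turns these dense semidefinite programs into control problems whose state has polylogarithmic dimension. On a triangle, with $r_*=(n+1)(n+2)/2$ data, the method yields a non negative polynomial which fits the data as well, up to $\eps$, as any weighted sum of squares of degree $n$ bounded by $R$. With fast matrix multiplication its cost is $r_*^{1.94}$, up to logarithmic factors.
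\end{abstract}

\section{Introduction}

This paper starts from the work of Despr\'es and Herda \cite{DH}, who compute a sum of squares (SOS) representation of a polynomial from its values at $r_*$ interpolation points by minimizing a convex function $G$. Their motivation, shared with \cite{CCD}, comes from scientific computing. A high order scheme produces point values of a quantity which should be non negative. If the interpolating polynomial is non negative, one wants a certificate. If it is not, one wants a non negative surrogate of the same degree.

Two difficulties remain in \cite{DH}. The function $G$ has no minimizer as soon as the interpolant vanishes or changes sign, which is the situation where a surrogate is needed. Moreover an iteration costs $O(r_*^4)$ operations and no bound on the number of iterations is given, whereas unconstrained interpolation at Chebyshev points costs one fast Fourier transform (FFT). We show that on a segment the sign constraint only costs logarithmic factors, even if one asks for the best surrogate and for its certificate.

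Constrained polynomial approximation is treated with Bernstein coefficients in \cite{AK}, and with constraints at finitely many points in \cite{CXZ}. The exact constraint on a segment is a semidefinite program \cite{N00}. Interior point methods adapted to its structure \cite{AV,RV,PY} take $O(\sqrt{r_*}\log(1/\eps))$ iterations of cost $O(r_*^3)$. Fast matrix multiplication lowers the total exponent from $3.5$ to about $2.87$, see \cite{JNW}. First order methods such as \cite{MDJ} have cheaper iterations, but the general guarantees for this class of methods are polynomial in $1/\eps$. The bit complexity of approximate SOS problems is studied in \cite{GMV}. To our knowledge, no algorithm with a polylogarithmic dependence on $1/\eps$ and a subquadratic dependence on the degree was known for Problem~\ref{p:main} below.

Let $\sP^n$ be the space of real polynomials of total degree at most $n\ge1$, let $r_*$ be its dimension, and let $T_l$ denote the Chebyshev polynomials. By the Luk\'acs theorem \cite{Sz}, the elements of $\sP^n$ which are non negative on $[-1,1]$ are the polynomials
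\begin{equation}\label{e:luk}
p=g_1a^2+g_2b^2,\qquad \deg a\le\lfloor n/2\rfloor,\quad \deg b\le\lfloor (n-1)/2\rfloor,
\end{equation}
where $(g_1,g_2)=(1,1-x^2)$ for even $n$ and $(g_1,g_2)=(\frac{1+x}2,\frac{1-x}2)$ for odd $n$. Univariate polynomials are represented by their Chebyshev coefficients.

Throughout, $R\ge2$ and $0<\eps<1$. An \emph{operation} is an exact arithmetic operation or comparison on real numbers, or an evaluation of $\sqrt{\cdot}$, $\exp$, $\log$, $\cos$ or $\arccos$. The letter $C$ denotes absolute constants, and $\tO(X)$ means $O(X\log^C(2n(m+1)R/\eps))$. All algorithms are deterministic.

\begin{problem}[Best non negative surrogate on $\KK$]\label{p:main}
Take $m$ points $x_r\in\KK$ and values $|y_r|\le R$. Minimize
\[
E(p)=\sum_{r=1}^m\bigl(p(x_r)-y_r\bigr)^2
\]
over all $p\in\sP^n$ such that $0\le p\le R$ on $\KK$.
\end{problem}

Our main results are as follows.

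\begin{theorem}[Solution to Problem \ref{p:main} on a segment]\label{t:main}
Let $\KK=[-1,1]$. With $\tO(n+m)$ operations one computes polynomials $a,b$ as in \eqref{e:luk} such that $p=g_1a^2+g_2b^2$ satisfies $p\le R$ on $\KK$ and $E(p)$ exceeds the minimum of Problem~\ref{p:main} by at most $\eps$.
\end{theorem}

The cost is the size of the input and output, up to logarithmic factors. Nothing is assumed about the position of the points, the sign of the data or the zeros of the solution. If the data come from a polynomial of degree $n$ with values in $[0,R]$, then $E(p)\le\eps$, so the model problem of \cite{DH} is solved to this accuracy.

The upper bound $R$ is often inactive. If $n+1$ of the points have Lebesgue constant $\mathcal C$, the inequality $E(p)\le E(0)$ gives $p\le2\mathcal C(\sum y_r^2)^{1/2}$. For Chebyshev points one therefore obtains the best fit among \emph{all} non negative polynomials. For $n+1$ equispaced points $\mathcal C$ is exponentially large, and the upper bound is then a real restriction.

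Theorem~\ref{t:main} comes from a more general statement. Consider at most $k$ unknowns $u_j\in\sP^{n_j}$, with $0\le n_j\le n$, and at most $k$ constraints of the form
\begin{equation}\label{e:lmi}
F[u](\theta):=F_0(\theta)+\sum_jF_j(\theta)\,u_j(\cos\theta)\succeq0\quad\text{for all }\theta\in\Theta .
\end{equation}
Each constraint has its own closed interval $\Theta\subset[0,\pi]$ of positive length. It also has its own real symmetric matrices $F_j$ of order at most $k$, whose entries are trigonometric polynomials of degree at most $n$. The objective is
\[
J(u)=\sum_j\ell_j(u_j)+\sum_{r=1}^m\Bigl|\sum_ja_{rj}u_j(x_r)-y_r\Bigr|^{\iota_r},\qquad x_r\in[-1,1],\quad\iota_r\in\{1,2\},
\]
where the $\ell_j$ are linear forms. The input consists of the $x_r$, the intervals, the Fourier coefficients of the $F_j$, and the numbers $\ell_j(T_l)$, $a_{rj}$, $y_r$. These coefficients and numbers are assumed to be bounded by $R$.

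\begin{theorem}[Univariate semidefinite programs]\label{t:gen}
Assume that some $u$ with $\max_j\|u_j\|_{L^\infty(-1,1)}\le R$ satisfies the constraints \eqref{e:lmi}, and let $J_R$ be the minimum of $J$ over such $u$. With $\tO(k^C(n+m))$ operations one computes $u_j\in\sP^{n_j}$ such that $J(u)\le J_R+\eps$ and, for each constraint, $F[u]\succeq-\eps I$ on $\Theta$.
\end{theorem}

\begin{corollary}\label{c:class}
The following computations take $\tO(n)$ operations.
\begin{enumerate}
\item Let $f$ be given on a fixed number of subintervals of $[-1,1]$ by polynomials of degree at most $n$ with Chebyshev coefficients bounded by $R$, and let $n'\le n$. Find $p\in\sP^{n'}$ whose uniform distance to $f$ on these intervals exceeds by at most $\eps$ that of any element of $\sP^{n'}$ bounded by $R$ on $[-1,1]$.
\item Let $y$ be a complex trigonometric polynomial of degree at most $n$ with coefficients bounded by $R$. Find, within $\eps$ in $L^2$, its $L^2$ projection on the set of trigonometric polynomials of degree at most $n$ and modulus at most $1$.
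\end{enumerate}
\end{corollary}

Item 1 is the problem addressed by the Remez algorithm, and it includes the design of equiripple filters with a bounded response. Item 2 is the dual form of atomic norm denoising \cite{BTR}.

The last result concerns the other domain used in the experiments of \cite{DH}. Let $\KK$ be a triangle with barycentric coordinates $\mu_1,\mu_2,\mu_3$. Let $\Sigma_n$ be the cone of sums of terms $gq^2$ of degree at most $n$, where $g$ is a product, possibly empty, of distinct $\mu_i$. It contains the ansatz of \cite{DH}. Fix $\omega\in(2,3]$ such that matrices of order $D$ can be multiplied with $O(D^\omega)$ operations. Implied constants may depend on this choice.

\begin{theorem}[Triangle]\label{t:tri}
Take $m$ points $x_r$ of the triangle and values $|y_r|\le R$. With $\tO((n^2+m)\,n^{\omega-1/2})$ operations one computes $p\in\sP^n$, non negative on $\KK$, such that
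\[
E(p)\le\inf\{E(q)\mid q\in\Sigma_n,\ q\le R\text{ on }\KK\}+\eps .
\]
\end{theorem}

For $m=r_*$ the cost is $\tO(r_*^{9/4})$ with classical linear algebra and $\tO(r_*^{1.94})$ with $\omega=2.38$. The latter is asymptotically less than the number of entries of one Gram matrix. We do not claim here that $p\in\Sigma_n$, nor that $p\le R$.

The method rests on the fact that the cone of non negative polynomials has an approximate description in which every constraint is local. On a cell of angular size $1/n$, a polynomial of degree $n$ is very close to one of logarithmic degree, as exploited for root finding in \cite{Mo}. Its sign is therefore governed by a small Gram matrix. The requirement that all pieces come from one polynomial is global, but it can be carried from each cell to the next by a state of polylogarithmic dimension. These states are borrowed from fast summation \cite{DGR,JA,YR}, and treating them as unknowns is familiar for semiseparable linear systems \cite{SSS}. The resulting program has the shape of a chain. Such programs can be solved in nearly linear time by the methods of Dong, Lee and Ye \cite{DLY} and Gu and Song \cite{GS}, which build on the robust central path of \cite{CLS,LSZ,vdB}. Our contribution is the reduction to a chain and its consequences. The solvers of \cite{DLY,GS} are randomized, and we include a short deterministic version.

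The paper is organized as follows. The states are constructed in Section~\ref{s:states}, and chain programs are solved in Section~\ref{s:chain}. Section~\ref{s:segment} treats the segment and Section~\ref{s:triangle} the triangle.

\section{Construction of the state variables}\label{s:states}

We begin with a classical approximation, see \cite{BM}.

\begin{lemma}\label{l:exp}
For $0<\delta\le1/2$ there are an explicit $\sigma\in(0,1]$ and $O(\log^2(1/\delta))$ explicit numbers $0<t_q\le C\delta^{-2}$ such that
\[
\Bigl|1-x\sum_q\sigma t_qe^{-t_qx}\Bigr|\le\delta\qquad\text{for }\delta\le x\le2 .
\]
\end{lemma}

\begin{proof}
The Fourier transform of $g(s)=e^{s-e^s}$ is $\Gamma(1-\mathrm i\zeta)$, whose squared modulus is $\pi\zeta/\sinh(\pi\zeta)$. With $t_q=e^{q\sigma}$, the Poisson formula gives
\[
x\sum_{q\in\mathbb Z}\sigma t_qe^{-t_qx}=\sigma\sum_{q\in\mathbb Z}g(q\sigma+\log x)=1+O(e^{-1/\sigma}).
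\]
Take $1/\sigma=\log(1/\delta)+C$ with $C$ large, so that this error is at most $\delta/2$. Since $g(s)=O(e^{-|s|})$ and $|\log x|\le\log(1/\delta)$, the terms with $|q|\sigma>2\log(1/\delta)+C$ contribute at most $\delta/2$. We discard them.
\end{proof}

Let $N$ be the power of two with $n<N\le2n$. Define cells and nodes by
\[
b_i=\cos\frac{i\pi}N,\qquad I_i=[b_i,b_{i-1}],\qquad \xi_i=\cos\frac{(i-\frac12)\pi}N\qquad(1\le i\le N),
\]
with $b_0=1$. For $i'\ne i$, the distance from $\xi_{i'}$ to $I_i$ is at least $1-\cos\frac\pi{2N}\ge\frac1{2N^2}$.

Consider a space $\mathcal V=(1-x)^j\sP^{n'}$ with $j+n'\le n$. The case $j>0$ is only needed for the triangle. Let $d\mu=dx/(\pi\sqrt{1-x^2})$. Let $\pi_l$ be $(1-x)^j$ times the orthonormal Jacobi polynomial of degree $l$ for the measure $(1-x)^{2j}d\mu$. By the Christoffel--Darboux formula \cite{Sz}, the reproducing kernel of $\mathcal V$ in $L^2(\mu)$ is
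\begin{equation}\label{e:cd}
K(x,x')=\sum_{l\le n'}\pi_l(x)\pi_l(x')=\varkappa\,\frac{\pi_{n'+1}(x)\pi_{n'}(x')-\pi_{n'}(x)\pi_{n'+1}(x')}{x-x'},\qquad0<\varkappa\le1 .
\end{equation}
Comparison with the orthonormal basis $1,\sqrt2T_1,\sqrt2T_2,\dots$ shows that, on the segment, $|K|\le2n+1$ and $|\pi_l|\le\sqrt{2n+3}$ for $l\le n'+1$. For $f\in\RR^N$ set
\[
\Pi f=\frac1N\sum_{i=1}^NK(\cdot,\xi_i)f_i\in\mathcal V .
\]
The Gauss--Chebyshev rule is exact in degree $2n$. Hence $\Pi f=u$ whenever $u\in\mathcal V$ and $f_i=u(\xi_i)$.

\begin{proposition}\label{p:states}
Let $0<\delta\le1/(2N^2)$. One can associate with each $f\in\RR^N$ a \emph{trajectory} $(w_1,\dots,w_N)$ of states of dimension $O(\log^2(1/\delta))$, with the following properties.
\begin{enumerate}
\item The number $f_i$ is a coordinate of $w_i$, and $|w_i|_\infty\le\sqrt{2n+3}\,|f|_\infty$.
\item The trajectories are the solutions of a system of linearly independent homogeneous linear equations, each of which involves two consecutive states only.
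\item For $x\in I_i$ there is a vector $\psi_i(x)$, independent of $f$ and of norm at most $\delta^{-C}$, such that
\[
|\Pi f(x)-\langle\psi_i(x),w_i\rangle|\le(2n+1)\,\delta\,|f|_\infty .
\]
\end{enumerate}
Each coefficient of the equations and each entry of $\psi_i(x)$ costs $O(1)$ operations if $j=0$, and $O(n)$ operations in general.
\end{proposition}

\begin{proof}
For $l\in\{n',n'+1\}$ and each exponent $t=t_q$ of Lemma~\ref{l:exp}, define
\[
\alpha_i=\frac1N\sum_{i'<i}e^{-t(\xi_{i'}-b_{i-1})}\pi_l(\xi_{i'})f_{i'},\qquad
\beta_i=\frac1N\sum_{i'>i}e^{-t(b_i-\xi_{i'})}\pi_l(\xi_{i'})f_{i'} .
\]
The state $w_i$ consists of $f_i$ and of all these numbers, the empty sums $\alpha_1$ and $\beta_N$ being omitted. The exponentials are at most $1$, which gives item 1. For $1\le i<N$,
\begin{align*}
\alpha_{i+1}&=e^{-t(b_{i-1}-b_i)}\alpha_i+N^{-1}e^{-t(\xi_i-b_i)}\pi_l(\xi_i)f_i,\\
\beta_i&=e^{-t(b_i-b_{i+1})}\beta_{i+1}+N^{-1}e^{-t(b_i-\xi_{i+1})}\pi_l(\xi_{i+1})f_{i+1}.
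\end{align*}
As a system in the $\alpha$ and $\beta$, these equations are triangular with unit diagonal. This proves item 2.

Let $x\in I_i$. In the sum defining $\Pi f(x)$, keep the term of index $i$. In the other terms use \eqref{e:cd} and replace $1/|x-\xi_{i'}|$ by $\sum_q\sigma t_qe^{-t_q|x-\xi_{i'}|}$. Each term changes by a relative amount at most $\delta$, so the total error is at most $(2n+1)\delta|f|_\infty$. Moreover
\[
e^{-t|x-\xi_{i'}|}=
\begin{cases}
e^{-t(b_{i-1}-x)}\,e^{-t(\xi_{i'}-b_{i-1})}&\text{if }i'<i,\\
e^{-t(x-b_i)}\,e^{-t(b_i-\xi_{i'})}&\text{if }i'>i.
\end{cases}
\]
The new sum is thus a linear form in $w_i$, with coefficients $O(\sqrt n\,\delta^{-2})$. This proves item 3. For $j=0$, the functions $\pi_l$ and $K$ have closed trigonometric expressions. In general one uses the three-term recurrence of Jacobi polynomials.
\end{proof}

\section{The algorithm for chain programs}\label{s:chain}

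This section does not involve polynomials. The symbol $|\cdot|$ denotes the Euclidean norm.

\begin{definition}\label{d:chain}
A \emph{chain program} with $M\ge2$ blocks is the minimization of $\langle c,z\rangle$ over the vectors $z=(z_1,\dots,z_M)$ such that $Az=0$ and $z_i\in\Omega_i$, under the following assumptions.
\begin{itemize}
\item The rows of $A$ are linearly independent, and each involves two consecutive blocks only.
\item Each $z_i$ has dimension at most $D$, and $\Omega_i=\{z_i\mid\mathcal A_i(z_i)\succ0\}$ for an affine symmetric matrix $\mathcal A_i$ of order at most $\nu$. The gradient and Hessian of $\phi_i=-\log\det\mathcal A_i$ cost at most $T$ operations, where $T\ge D^\omega$.
\item A feasible point $z^0$ and a number $Z\ge2$ are given. Each $\Omega_i$ lies between the balls of center $z_i^0$ and radii $1/Z$ and $Z$, and $|c_i|\le Z$.
\end{itemize}
\end{definition}

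\begin{proposition}\label{p:chain}
A feasible point of a chain program whose objective is within $\eps$ of the infimum can be computed with $O\bigl(M\sqrt\nu\,T\log^3(M)\log(M\nu Z/\eps)\bigr)$ operations.
\end{proposition}

Write $\|\cdot\|_z$ for the norm defined by $\nabla^2\phi_i(z)$, and $\|\cdot\|_z^*$ for the dual norm. We use three standard properties of self-concordant barriers \cite[Chapter 4]{N04}. Let $z\in\Omega_i$.
\begin{itemize}
\item[(S1)] If $r=\|z'-z\|_z<1$, then $z'\in\Omega_i$ and $(1-r)\|\cdot\|_z\le\|\cdot\|_{z'}\le(1-r)^{-1}\|\cdot\|_z$. Moreover
\[
\|\nabla\phi_i(z')-\nabla\phi_i(z)-\nabla^2\phi_i(z)(z'-z)\|_z^*\le r^2/(1-r).
\]
\item[(S2)] One has $\|\nabla\phi_i(z)\|_z^*\le\sqrt\nu$, and $\langle\nabla\phi_i(z),z'-z\rangle\le\nu$ for all $z'\in\Omega_i$.
\item[(S3)] If $t>0$ and $\|ts+\nabla\phi_i(z)\|_z^*\le1/4$, then $\langle s,z-z'\rangle\le2\nu/t$ for all $z'\in\Omega_i$.
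\end{itemize}
Path following takes about $\sqrt{M\nu}$ iterations, so an average iteration may only touch about $\sqrt M$ blocks. The other blocks have to be represented by outdated values.

\subsection{An iteration with outdated values}

An iterate is a triple $(z,s,t)$, where $z$ is feasible, $s$ has the same size as $z$, and $t>0$. Set
\[
\gamma_*=\frac1{128},\qquad\kappa=\frac{\log(8M^2)}{\gamma_*},\qquad\eta=\frac{c_0}\kappa,\qquad h=\frac{\eta^2}{\sqrt{M\nu}},
\]
where $c_0>0$ is a small absolute constant, and
\[
\rho_i=ts_i+\nabla\phi_i(z_i),\qquad\gamma_i=\|\rho_i\|_{z_i}^*,\qquad W_i=e^{\kappa\gamma_i}.
\]
The iterate is \emph{centered} if $\sum_iW_i\le8M^2$. This implies $\gamma_i\le\gamma_*$ for all $i$.

The algorithm stores reference values $\bar z_i\in\Omega_i$, $\bar s_i$ and $\bar t$. They define $\bar\rho_i$, $\bar\gamma_i$, $\bar W_i$ by the same formulas, and $\bar H_i=\nabla^2\phi_i(\bar z_i)$. A displacement $(\dot z_i,\dot s_i)$ of block $i$ is measured in the \emph{reference norm} $(\|\dot z_i\|_{\bar z_i}^2+\|\bar t\dot s_i\|_{\bar z_i}^{*2})^{1/2}$. The reference values are \emph{accurate} if $|t/\bar t-1|\le\eta/\sqrt\nu$ and each $(z_i-\bar z_i,s_i-\bar s_i)$ has reference norm at most $\eta$.

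The step $(\dot z,\dot s)$ is the unique solution of
\begin{equation}\label{e:step}
\bar H_i\dot z_i+\bar t\dot s_i=-a_i\bar\rho_i,\qquad A\dot z=0,\qquad\dot s\in\operatorname{Im}A^t,\qquad\text{where }a_i=\eta\bar W_i/|\bar W| .
\end{equation}
Denote by $d_i$ the reference norm of $(\dot z_i,\dot s_i)$.

\begin{lemma}\label{l:step}
Assume that $(z,s,t)$ is centered and that the reference values are accurate. Let $t^+=(1\pm h)t$, and let $s'$ satisfy $t^+\|s_i'\|_{z_i}^*\le h$ for all $i$. Then $|d|\le\eta$, and $(z+\dot z,\,s+\dot s+s',\,t^+)$ is a centered iterate.
\end{lemma}

\begin{proof}
The implied constants below do not depend on $c_0$. By (S2), $\|ts_i\|_{z_i}^*\le2\sqrt\nu$. Accuracy and (S1) then give
\[
\|\rho_i-\bar\rho_i\|_{z_i}^*=O(\eta),\qquad|\gamma_i-\bar\gamma_i|=O(\eta).
\]
For small $c_0$ it follows that $\bar\gamma_i\le2\gamma_*$ and $W_i/2\le\bar W_i\le2W_i$. Since $\langle\dot z,\dot s\rangle=0$, equation \eqref{e:step} yields $|d|^2=\sum_ia_i^2\bar\gamma_i^2$. Thus $|d|\le2\gamma_*\eta$, and $z+\dot z$ is feasible by (S1).

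The new residual is
\[
\rho_i^+=\rho_i\pm hts_i+t^+(\dot s_i+s_i')+\nabla\phi_i(z_i+\dot z_i)-\nabla\phi_i(z_i).
\]
Replace $t^+\dot s_i$ by $\bar t\dot s_i$, and the difference of gradients by $\bar H_i\dot z_i$. By accuracy and (S1), the error is $O(\eta d_i)$ in the norm $\|\cdot\|_{z_i}^*$. Using \eqref{e:step} and $\rho_i-a_i\bar\rho_i=(1-a_i)\rho_i+a_i(\rho_i-\bar\rho_i)$, we get
\[
\|\rho_i^+\|_{z_i}^*\le(1-a_i)\gamma_i+O(\eta a_i+\eta d_i+h\sqrt\nu).
\]
Passing to the norm at $z_i+\dot z_i$ costs a factor at most $1+2d_i$. Since $|a|=\eta$ and $h\sqrt{M\nu}=\eta^2$, we conclude that
\[
\gamma_i^+\le\gamma_i+\Delta_i,\qquad\Delta_i=-a_i\gamma_i+2\gamma_*d_i+e_i,\qquad|e|=O(\eta^2).
\]
In particular $|\Delta|\le\eta$, so $\kappa|\Delta_i|\le c_0$.

If $\sum W_i\le4M^2$, then $\sum W_i^+\le4e^{c_0}M^2\le8M^2$ and we are done. Otherwise $|W|^2\ge16M^3$ by the Cauchy--Schwarz inequality. The blocks with $\gamma_i<\gamma_*/2$ contribute at most $8M^3$ to $|W|^2$, that is at most one half. As $a_i\ge\eta W_i/(4|W|)$, we obtain $\sum W_ia_i\gamma_i\ge\eta\gamma_*|W|/16$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives
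\[
\sum_i(W_i^+-W_i)\le\kappa\eta|W|\Bigl(-\frac{\gamma_*}{16}+4\gamma_*^2+O(\eta)+c_0\Bigr).
\]
Since $4\gamma_*^2=\gamma_*/32$, this is negative for small $c_0$.
\end{proof}

\subsection{Implicit representation of the iterates}

An \emph{epoch} is a sequence of $\lceil\sqrt M\rceil$ iterations with the same sign in $t^+=(1\pm h)t$ and with $s'=0$. At its start the reference values are set equal to the true ones. The number $\bar t$ is then kept fixed, and $|t/\bar t-1|\le4\eta^2/\sqrt\nu\le\eta/\sqrt\nu$ during the epoch.

\begin{lemma}\label{l:epoch}
From a centered iterate, an epoch can be performed with accurate reference values, and its final iterate written down, in $O(TM\log M)$ operations.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the multiplier of the equations which link blocks $i$ and $i+1$. Its dimension is at most $2D$, and $(A^t\lambda)_i$ depends only on $\lambda_{i-1}$ and $\lambda_i$. Put $v_i=-\bar W_i\bar\rho_i$. The solution of \eqref{e:step} is
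\begin{equation}\label{e:mult}
\bar t\dot s_i=(A^t\lambda)_i,\qquad\dot z_i=\bar H_i^{-1}\bigl(\vartheta v_i-(A^t\lambda)_i\bigr),
\end{equation}
where $\vartheta=\eta/|\bar W|$ and $\lambda$ minimizes $\sum_i\|\dot z_i\|_{\bar z_i}^2$.

\emph{The tree.} Bisect $\{1,\dots,M\}$ recursively. This gives a binary tree of intervals with $\mathsf h=O(\log M)$ levels. For a node $S=\{i_1,\dots,i_2\}$, consider a vector $\zeta=(\vartheta,\lambda_{i_1-1},\lambda_{i_2})$, where $\vartheta$ is now arbitrary and $\lambda_0$, $\lambda_M$ are absent. Choose the interior multipliers so as to minimize $\sum_{i\in S}\|\dot z_i\|_{\bar z_i}^2$ in \eqref{e:mult}. They are unique, because $A^t$ is injective, and they are linear in $\zeta$. This defines a linear map $\cL_S\zeta=(\dot z_i,\dot s_i)_{i\in S}$, which depends only on the reference values in $S$. Let $Q_S(\zeta)$ be the value of the minimum, and let $N_S(\zeta)$ be the sum of the squared reference norms of the blocks of $\cL_S\zeta$.

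If $S$ has children $S'$ and $S''$, the middle multiplier minimizes $Q_{S'}+Q_{S''}$, which is strictly convex in this variable. Hence $\cL_S\zeta=(\cL_{S'}\zeta',\cL_{S''}\zeta'')$ for a linear map $\zeta\mapsto(\zeta',\zeta'')$. We store this map and the quadratic forms $Q_S$, $N_S$. They are matrices of order $O(D)$. They are computed in $O(T)$ operations from those of the children or, for a leaf, from its reference values.

Each node also stores a vector $\zeta_S$, initially zero. The true iterate is represented by
\begin{equation}\label{e:lazy}
(z_i-\bar z_i,\,s_i-\bar s_i)=\sum_{S\ni i}(\cL_S\zeta_S)_i .
\end{equation}

\emph{An iteration.} Add $\eta/|\bar W|$ to the vector of the root, which performs the step \eqref{e:step}. Then visit the root, a visit of $S$ being defined as follows. If $N_S(\zeta_S)^{1/2}\le\eta/\mathsf h$, do nothing. Otherwise $S$ is \emph{activated}, and there are two cases.
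\begin{itemize}
\item If $S=\{i\}$, add $\cL_S\zeta_S$ to $(\bar z_i,\bar s_i)$ and set $\zeta_S=0$. Update the matrices of $S$ and the sum $|\bar W|^2$.
\item Otherwise add $\zeta_S'$ and $\zeta_S''$ to the vectors of the children and set $\zeta_S=0$. Visit both children, then recompute the matrices of $S$.
\end{itemize}
When a reference value changes, all nodes which contain its index have a zero vector. So \eqref{e:lazy} is preserved, and the new reference value is the true one. After the visit every node satisfies $N_S(\zeta_S)^{1/2}\le\eta/\mathsf h$. By \eqref{e:lazy} the reference values are accurate, and Lemma~\ref{l:step} applies to the next iteration.

\emph{The cost.} Between two activations of $S$, or before its first one, the reference values in $S$ and the vectors of its strict descendants do not change. At each activation the strict ancestors of $S$ have zero vectors. By \eqref{e:lazy}, $\cL_S\zeta_S$ is at that moment the restriction to $S$ of the sum of the steps made since the previous activation, or since the start of the epoch. The number of activations of $S$ is therefore at most
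\[
\frac{\mathsf h}\eta\sum_{\text{iterations}}\Bigl(\sum_{i\in S}d_i^2\Bigr)^{1/2}.
\]
Sum over the at most $2^l$ disjoint nodes of level $l$, using the Cauchy--Schwarz inequality and $|d|\le\eta$. This gives at most $\mathsf h\,2^{l/2}\lceil\sqrt M\rceil$ activations at level $l$, hence $O(M\log M)$ in total. Each costs $O(T)$. Building the tree, and pushing all vectors down to the leaves at the end, costs $O(TM)$.
\end{proof}

\subsection{Proof of Proposition \ref{p:chain}}

Start from $z=z^0$, $s_i=s_i^0:=-\nabla\phi_i(z_i^0)$ and $t=1$. All residuals vanish, so the iterate is centered. By (S2), $|s_i^0|\le\nu Z$. By (S1), the unit ellipsoid at any $z_i\in\Omega_i$ lies in a ball of radius $Z$, so $\|\cdot\|_{z_i}^*\le Z|\cdot|$.

Run epochs with decreasing $t$ until $t\le h/(2\nu Z^2)$, then add $s'=c-s^0$ to $s$. This addition can be regarded as part of the last iteration, and Lemma~\ref{l:step} shows that the iterate is still centered. From now on $s\in c+\operatorname{Im}A^t$.

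Run epochs with increasing $t$ until $t\ge2M\nu/\eps$. For any feasible $z'$, property (S3) gives
\[
\langle c,z-z'\rangle=\sum_i\langle s_i,z_i-z_i'\rangle\le2M\nu/t\le\eps .
\]
An epoch changes $\log t$ by at least $\eta^2/(2\sqrt\nu)$. There are thus $O(\sqrt\nu\log^2(M)\log(M\nu Z/\eps))$ epochs, and Lemma~\ref{l:epoch} gives the cost. \qed

\section{Univariate polynomials on a segment (Proof of Theorems \ref{t:main} and \ref{t:gen})}\label{s:segment}

Set
\[
L=L_0+\lceil\log(kn(m+1)R/\eps)\rceil,\qquad\delta=1/L!\,.
\]
A quantity is called \emph{moderate} if its norm is at most $e^{CL}$, and \emph{negligible} if its norm is at most $e^{CL}\delta$. Here $C$ does not depend on the integer $L_0$. Only finitely many such constants occur. We can therefore fix $L_0$ so that $\delta\le1/(8N^2)$ and all the negligible quantities below are smaller than $\eps/10$.

\subsection{Local certificates}

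A \emph{patch} is an interval of angles, or a product of two such intervals, with sides at most $\pi/N$. It is identified with $[-1,1]$ or $[-1,1]^2$ by an affine change of each variable.

\begin{lemma}\label{l:patch}
Consider interpolation at equispaced nodes on a patch, in degree $L$ or $2L$ in each variable.
\begin{enumerate}
\item The map from nodal values to monomial coefficients has moderate norm.
\item Let $F$ be a trigonometric sum with values in a Euclidean space, with real frequencies at most $2n$ in each angle and with moderate supremum over all real angles. Then its interpolation error on the patch is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
In degree $l$, the numerator of a Lagrange polynomial has coefficients of total modulus at most $2^l$. Its denominator has modulus $(2/l)^l\,i!\,(l-i)!\ge e^{-l}$. This gives item 1. By Bernstein's inequality, applied to $\langle F,e\rangle$ for unit vectors $e$, a derivative of order $l+1$ in a rescaled variable is bounded by $\pi^{l+1}\sup|F|$. The error in one variable is thus at most $(2\pi)^{l+1}\sup|F|/(l+1)!$. For two variables, interpolate successively and use item 1.
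\end{proof}

After padding with zeros, all the matrices in \eqref{e:lmi} have order $k$. Let $V_l(t)=(1,t,\dots,t^l)^t\otimes I_k$. For symmetric $X=\operatorname{diag}(X_1,X_2)$ define
\[
\cG(X)=V_L^tX_1V_L+(1-t^2)V_{L-1}^tX_2V_{L-1}.
\]
The map $\cG$ is onto the symmetric matrix polynomials of degree at most $2L$. Placing each coefficient in one symmetric pair of blocks of $X_1$ gives a right inverse $\cG^+$ of moderate norm. On $[-1,1]$ one has
\begin{equation}\label{e:GI}
I\preceq\cG(I)\preceq(2L+1)I .
\end{equation}
The matrix Luk\'acs theorem \cite{DS} states that a symmetric matrix polynomial $P$ of degree at most $2L$ is positive semidefinite on $[-1,1]$ if and only if $P=\cG(X)$ for some $X\succeq0$. If $P$ is moderate, so is $X$. Indeed $X_1^{1/2}V_L$ and $X_2^{1/2}V_{L-1}$ are then moderate on $[-\frac12,\frac12]$, so they have moderate coefficients.

\subsection{The chain program (Theorem \ref{t:gen})}\label{s:prog}

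Apply Proposition~\ref{p:states} to each space $\sP^{n_j}$. We write $\Pi_j$, $f^j$, $w_i^j$, $\psi_i^j$ for the corresponding objects, and $w_i=(w_i^j)_j$.

For each constraint \eqref{e:lmi}, take as patches the intersections of positive length of $\Theta$ with the intervals $[(i-1)\pi/N,i\pi/N]$. On such a patch, replace $u_j(x)$ by $\langle\psi_i^j(x),w_i^j\rangle$ in $F[u]$ and interpolate in degree $2L$. The result is a matrix polynomial $\widetilde F(w_i)$, affine in $w_i$. Assign each $x_r$ to a cell $I_i$ which contains it. The same replacement in $\sum_ja_{rj}u_j(x_r)-y_r$ defines an affine function $\widetilde\rho_r(w_i)$.

Suppose that $w$ is a trajectory with moderate $f$, and put $u_j=\Pi_jf^j$. Then $F[u]$ is a moderate trigonometric polynomial of degree at most $2n$. By Proposition~\ref{p:states} and Lemma~\ref{l:patch},
\begin{equation}\label{e:cons}
\widetilde F(w_i)-F[u]\ \text{ on each patch, and }\ \widetilde\rho_r(w_i)-\Bigl(\sum_ja_{rj}u_j(x_r)-y_r\Bigr),\ \text{ are negligible.}
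\end{equation}

The chain has two kinds of blocks.
\begin{itemize}
\item The block of cell $i$ contains $w_i$, a scalar $\tau_i>0$ and, for each patch in this cell, a matrix $Y\in\ker\cG$ written in an orthonormal basis. For each patch we require
\begin{equation}\label{e:local}
\cG^+\widetilde F(w_i)+Y+\tau_iI\succ0 .
\end{equation}
\item It is followed by one block for each $x_r$ assigned to $I_i$. This block contains a copy of $w_i$ and a scalar $e_r>|\widetilde\rho_r(w_i)|^{\iota_r}$. The latter condition is a linear matrix inequality of order $2$.
\end{itemize}
All coordinates are also restricted to $(-B,B)$. The equations are the equalities between consecutive copies and the recurrences of Proposition~\ref{p:states}, written between the last copy of $w_i$ and $w_{i+1}$. They are linearly independent, since each copy brings as many new equations as new variables. The objective is
\begin{equation}\label{e:obj}
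\sum_j\ell_j(\Pi_jf^j)+\sum_re_r+\Lambda\sum_i\tau_i .
\end{equation}
The moderate numbers $B$ and $\Lambda$ are chosen below, in this order.

\begin{lemma}\label{l:upper}
For $B$ moderate and large enough, and for any moderate $\Lambda$, the infimum of \eqref{e:obj} exceeds $J_R$ by at most a negligible amount.
\end{lemma}

\begin{proof}
Let $u$ realize $J_R$. Take $f_i^j=u_j(\xi_i)$ and the associated trajectory, which is moderate. Then $\Pi_jf^j=u_j$. By \eqref{e:GI} and \eqref{e:cons}, there is a negligible $\delta_1>0$ such that $\widetilde F(w_i)+\delta_1\cG(I)\succeq0$ on every patch. Write this polynomial as $\cG(X)$ with $X\succeq0$ moderate, and set
\[
Y=X-\delta_1I-\cG^+\widetilde F(w_i)\in\ker\cG,\qquad\tau_i=2\delta_1,\qquad e_r=|\widetilde\rho_r(w_i)|^{\iota_r}+\delta .
\]
The left-hand side of \eqref{e:local} equals $X+\delta_1I$. All coordinates are moderate, independently of $B$ and $\Lambda$, so this point is feasible for $B$ large enough. Its objective is $J(u)$ up to a negligible amount.
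\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gen}]
As initial point take $w=0$, $Y=0$ and $\tau_i=e_r=B/2$. After enlarging $B$, all the matrices which define the blocks are at least $I/2$ at this point. Their coefficients are at most $\delta^{-C}$. Definition~\ref{d:chain} is thus satisfied with
\[
M=N+m,\qquad Z=\delta^{-C},\qquad D,\nu,T\le(kL)^C .
\]
Let $B'$ be a moderate bound for $|J((\Pi_jf^j)_j)|$ when $|f|_\infty\le B$. It also bounds $|J_R|$. Put $\Lambda=2(2L+1)(2B'+1)/\eps$.

Solve the chain program with accuracy $\eps/2$ by Proposition~\ref{p:chain}, and return $u_j=\Pi_jf^j$. By \eqref{e:cons} and Lemma~\ref{l:upper},
\[
J(u)+\Lambda\sum_i\tau_i\le J_R+\eps .
\]
Hence $J(u)\le J_R+\eps$. Also $\Lambda\tau_i\le2B'+1$, that is $(2L+1)\tau_i\le\eps/2$. Applying $\cG$ to \eqref{e:local} gives $\widetilde F(w_i)\succeq-\tau_i\cG(I)$ on the patch. With \eqref{e:GI} and \eqref{e:cons} we get $F[u]\succeq-\eps I$ on every patch, hence on $\Theta$.

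It remains to count the cost of assembling the program. On the patches which are whole cells, the interpolation nodes lie on $2L+1$ translates of a uniform grid, so the $F_j$ are evaluated by FFT. There are at most $2k$ other patches, where they are evaluated directly. The coefficients of $f\mapsto\ell_j(\Pi_jf)$ and the Chebyshev coefficients of $\Pi_jf^j$ are obtained by fast cosine transforms. The remaining work is $(kL)^C$ per block. The total is $(kL)^C(n+m)$.
\end{proof}

\begin{remark}
The constraints \eqref{e:lmi} may also involve $u_j'$ and $u_j''$, which allows monotone or convex fits. Use Proposition~\ref{p:states} with $\delta^3$ in place of $\delta$, and replace the derivatives by one-sided differences of step $\delta$ inside the cell. By Markov's inequality \eqref{e:cons} still holds, and the rest of the proof is unchanged.
\end{remark}

\subsection{Reduction to two squares (Theorem \ref{t:main})}

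Let $\eps_1=\eps/(C(m+1)R)$ with $C$ large. Apply Theorem~\ref{t:gen}, with accuracy $\eps_1$, to the objective $E$ and the constraint $\operatorname{diag}(p,R-p)\succeq0$. It returns $p_0$ with $-\eps_1\le p_0\le R+\eps_1$. Then $p_1=R(p_0+2\eps_1)/(R+4\eps_1)$ satisfies
\[
\eps_1/2\le p_1\le R-\eps_1/2,\qquad|p_1-p_0|\le2\eps_1 .
\]

We factor $p_1$ by a second use of Theorem~\ref{t:gen}, based on the classical extremal property of outer functions. The formula
\[
e^{-\mathrm in\theta/2}H(e^{\mathrm i\theta})=\bigl(\sqrt{g_1}\,a+\mathrm i\sqrt{g_2}\,b\bigr)(\cos\theta),\qquad0\le\theta\le\pi,
\]
is a linear bijection between the pairs $(a,b)$ of \eqref{e:luk} and the real polynomials $H$ of degree at most $n$. One has $|H|^2=g_1a^2+g_2b^2$ on the circle. The value $H(0)$ is an explicit combination of the top Chebyshev coefficients of $a$ and $b$, with factors of modulus at most $1$.

By the Fej\'er--Riesz theorem \cite{Sz}, $p_1=|H_*|^2$ for a real polynomial $H_*$ of degree at most $n$ which has no zero in the closed unit disc and satisfies $H_*(0)>0$. The minimum principle gives $H_*(0)\ge\sqrt{\eps_1/2}$. The coefficients of $H_*$ are at most $\sqrt R$, and each monomial corresponds to a pair $(a,b)$ bounded by $n$. So the pair associated with $H_*$ is bounded by $R_1=2(n+1)^2R$, and it is feasible for the program
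\[
\text{maximize }H(0)\quad\text{subject to}\quad
\begin{pmatrix}p_1&g_1a&g_2b\\g_1a&g_1&0\\g_2b&0&g_2\end{pmatrix}\succeq0,\quad|a|\le R_1,\quad|b|\le R_1\quad\text{on }[-1,1].
\]
Solve it by Theorem~\ref{t:gen}, with the bound $R_1$ and an accuracy $\eps_2$. The output satisfies $H(0)\ge H_*(0)-\eps_2$. Testing the matrix on the vector $(1,-a,-b)$ gives $|H|^2\le p_1+CR_1^2\eps_2$.

The quotient $\chi=H/H_*$ is holomorphic near the closed disc. For the normalized $L^2$ norm on the circle,
\[
\|\chi-1\|_2^2=\|\chi\|_2^2-2\chi(0)+1\le CR_1^2\,\eps_2/\eps_1 .
\]
Moreover $\|H-H_*\|_\infty\le\sqrt{n+1}\,\|H-H_*\|_2\le\sqrt{(n+1)R}\,\|\chi-1\|_2$. With $\eps_2=(\eps_1/R_1)^C$ and $C$ large, the polynomial $p=g_1a^2+g_2b^2$ therefore satisfies $|p-p_1|\le\eps_1/2$. It follows that $p\le R$ and $|p-p_0|\le3\eps_1$. Thus $E(p)\le E(p_0)+O(mR\eps_1)$, which proves Theorem~\ref{t:main}. \qed

\subsection{Two classical problems (Corollary \ref{c:class})}

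For item 1, the unknowns are $p$ and a constant polynomial $\tau$. Minimize $\tau$ subject to $\tau\pm(p-f)\ge0$ on each interval. Theorem~\ref{t:gen}, with the bound $(n+2)R$ and the accuracy $\eps/2$, gives the result.

For item 2, write the unknown as $U=u_1+u_2\sin\theta+\mathrm i(u_3+u_4\sin\theta)$, where $u_1,u_3\in\sP^n$ and $u_2,u_4\in\sP^{n-1}$ are evaluated at $\cos\theta$. The condition $|U|\le1$ reads
\[
\begin{pmatrix}1+\operatorname{Re}U&\operatorname{Im}U\\\operatorname{Im}U&1-\operatorname{Re}U\end{pmatrix}(\pm\theta)\succeq0,\qquad0\le\theta\le\pi,
\]
and it implies $\|u_j\|_\infty=O(n^2)$. The squared $L^2$ norm of $U-y$ is the mean of $|U-y|^2$ over the $2N$ angles $\pm\arccos\xi_i$. Theorem~\ref{t:gen} with accuracy $\eps'$ gives $U$ with $|U|\le1+\eps'$. Then $U/(1+\eps')$ is feasible, and its objective is within $O(nR\eps')$ of the minimum. This gap bounds its squared distance to the projection, so it suffices to take $\eps'=\eps^2/(CnR)$. \qed

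\section{Bivariate polynomials on a triangle (Proof of Theorem \ref{t:tri})}\label{s:triangle}

It is enough to obtain the bound on $E(p)$ with $p\ge-\eps$ in place of $p\ge0$. Indeed one can then run the algorithm with accuracy $\eps'=\eps/(C(m+1)R)$ and add the constant $\eps'$ to the output. Since $0\in\Sigma_n$, the output satisfies $E\le mR^2+1$, so this addition changes $E$ by $O((m+1)R\eps')$. We keep the conventions of Section~\ref{s:segment}, with $k=1$ in the definition of $L$.

Parametrize the triangle by $(\theta,\varphi)\in[0,\pi]^2$ through
\begin{equation}\label{e:coord}
\mu_1=\cos^2\frac\theta2,\qquad\mu_2=\sin^2\frac\theta2\cos^2\frac\varphi2,\qquad\mu_3=\sin^2\frac\theta2\sin^2\frac\varphi2 .
\end{equation}
Put $x=\cos\theta$. Since $1-x=2(\mu_2+\mu_3)$ and $\cos\varphi=(\mu_2-\mu_3)/(\mu_2+\mu_3)$, the function $(1-x)^j\cos j\varphi$ is a form of degree $j$ in $(\mu_2,\mu_3)$. A count of dimensions shows that the elements of $\sP^n$ are exactly the sums
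\[
p=\sum_{j=0}^nu_j(x)\cos j\varphi,\qquad u_j\in(1-x)^j\sP^{n-j}.
\]
Apply Proposition~\ref{p:states} to these $n+1$ univariate spaces, and gather their states in vectors $w_i$.

Cut $[0,\pi]^2$ into $N^2$ equal square patches. On a patch above $I_i$, replace $u_j(x)$ by $\langle\psi_i^j(x),w_i^j\rangle$ and interpolate in degree $2L$ in each variable. This gives a polynomial $\widetilde p(w_i)$, linear in $w_i$. As in \eqref{e:cons}, $\widetilde p(w_i)-p$ is negligible on the patch when $w$ is a trajectory with moderate $f$ and $u_j=\Pi_jf^j$.

Let $V$ be the vector of monomials of degree at most $L$ in each local variable, and now put $\cG(X)=V^tXV$. This map is onto the polynomials of degree at most $2L$ in each variable, and it has a right inverse $\cG^+$ of moderate norm. On the patch, $1\le\cG(I)\le(L+1)^2$. The next lemma replaces the Luk\'acs theorem.

\begin{lemma}\label{l:tri}
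Let $q\in\Sigma_n$ satisfy $q\le R$ on $\KK$. Let $w$ be the trajectory obtained by sampling its components $u_j$ at the nodes $\xi_i$. Then $w$ is moderate, and on each patch $\widetilde p(w_i)=\cG(X+X')$, where $X\succeq0$ is moderate and $X'$ is negligible.
\end{lemma}

\begin{proof}
The $u_j(x)$ are Fourier coefficients of $q$, so $|u_j|\le2R$ and $w$ is moderate. By \eqref{e:coord}, each $\mu_i$ is the square of a trigonometric sum with frequencies at most $1/2$. Hence $q=|Q|^2$ for a vector $Q$ of trigonometric sums with frequencies at most $n/2$ in each angle. All real angles are mapped into $\KK$, so $|Q|\le\sqrt R$ everywhere.

Let $Q_L$ be the interpolant of $Q$ of degree $L$ in each variable on the patch. Then $|Q_L|^2=\cG(X)$, where $X\succeq0$ is the Gram matrix of the vector coefficients of $Q_L$. By Lemma~\ref{l:patch}, $X$ is moderate and $Q-Q_L$ is negligible, whatever the number of components of $Q$. The polynomial $\widetilde p(w_i)-|Q_L|^2$ is therefore negligible on the patch, and so are its coefficients. Take for $X'$ its image under $\cG^+$.
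\end{proof}

Build the chain program as in Section~\ref{s:prog}. The block of cell $i$ contains $w_i$, a scalar $\tau_i>0$ and, for each of the $N$ patches above $I_i$, a matrix $Y\in\ker\cG$ with
\[
\cG^+\widetilde p(w_i)+Y+\tau_iI\succ0 .
\]
For a data point above $I_i$, let $\widetilde\rho_r(w_i)$ be the value of $\widetilde p(w_i)$ at this point, on a patch containing it, minus $y_r$. The data points above $I_i$ are grouped in blocks of at most $n$. Each such block has one copy of $w_i$ and the variables $e_r>\widetilde\rho_r(w_i)^2$. The box, the equations and the initial point are as before, and the objective is $\sum e_r+\Lambda\sum\tau_i$.

For $q$ as in Lemma~\ref{l:tri}, take $Y=X+X'-\cG^+\widetilde p(w_i)$ and a negligible $\tau_i$ larger than the norms of all the $X'$. This shows that the infimum of the chain program exceeds $E(q)$ by at most a negligible amount, uniformly in $q$. The argument in the proof of Theorem~\ref{t:gen}, with $(L+1)^2$ in place of $2L+1$, then shows that an $\eps/2$-optimal point gives $p\ge-\eps$ and the announced bound on $E(p)$.

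It remains to count the operations. One has $M=O(n+m/n)$, $Z\le\delta^{-C}$ and $D,\nu\le nL^C$. The barrier of a block is a sum of $nL^C$ barriers of order at most $L^C$. Its Hessian is thus a product of three matrices of order at most $nL^C$, so $T\le n^\omega L^C$. Proposition~\ref{p:chain} gives the cost
\[
(n+m/n)\,n^{1/2}\,n^\omega L^C=(n^2+m)\,n^{\omega-1/2}L^C .
\]
Assembling the recurrences and the maps $w_i\mapsto\widetilde p(w_i)$ costs $n^3L^C$. The forms $\widetilde\rho_r$ then cost $mnL^C$. The coefficients of the output in the basis $\pi_l(x)\cos j\varphi$, where $\pi_l$ is attached to the $j$th space, cost $O(n^3)$. These terms are smaller, and Theorem~\ref{t:tri} is proved. \qed

\section{Concluding remarks}

On a segment, a best bounded non negative fit and its sum of squares representation cost no more than reading the data and writing the result, up to polylogarithmic factors. The Gram matrix of order $n$ is never formed. Several questions are left open.

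\noindent$\bullet$ The bounds count exact real operations. The logarithmic factors are large, and we have neither analyzed rounding errors nor implemented the method. The chain program can also be given to an ordinary interior point method, whose Newton systems are then block tridiagonal. This seems the natural first experiment.

\noindent$\bullet$ Theorem~\ref{t:gen} relies on the pointwise nature of the constraints. It does not cover a large number of arbitrary linear constraints on the coefficients.

\noindent$\bullet$ On the triangle the output is compared with $\Sigma_n$ only. We do not know whether the same cost can be reached for the optimum over all non negative polynomials, nor whether a nearly linear cost is possible in two variables.

\begin{thebibliography}{99}\small
\bibitem{AV} B. Alkire and L. Vandenberghe, \emph{Convex optimization problems involving finite autocorrelation sequences}, Math. Program., 93 (2002).
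\bibitem{AK} L. Allen and R. C. Kirby, \emph{Bounds-constrained polynomial approximation using the Bernstein basis}, arXiv:2104.11819.
\bibitem{BM} G. Beylkin and L. Monz\'on, \emph{Approximation by exponential sums revisited}, Appl. Comput. Harmon. Anal., 28 (2010).
\bibitem{BTR} B. N. Bhaskar, G. Tang, and B. Recht, \emph{Atomic norm denoising with applications to line spectral estimation}, IEEE Trans. Signal Process., 61 (2013).
\bibitem{vdB} J. van den Brand, \emph{A deterministic linear program solver in current matrix multiplication time}, SODA 2020.
\bibitem{CCD} M. Campos Pinto, F. Charles, and B. Despr\'es, \emph{Algorithms for positive polynomial approximation}, SIAM J. Numer. Anal., 57 (2019).
\bibitem{SSS} S. Chandrasekaran, P. Dewilde, M. Gu, T. Pals, X. Sun, A.-J. van der Veen, and D. White, \emph{Some fast algorithms for sequentially semiseparable representations}, SIAM J. Matrix Anal. Appl., 27 (2005).
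\bibitem{CXZ} Y. Chen, D. Xiu, and X. Zhang, \emph{On enforcing non-negativity in polynomial approximations in high dimensions}, arXiv:2401.12415.
\bibitem{CLS} M. B. Cohen, Y. T. Lee, and Z. Song, \emph{Solving linear programs in the current matrix multiplication time}, STOC 2019.
\bibitem{DH} B. Despr\'es and M. Herda, \emph{Computation of sum of squares polynomials from data points}, arXiv:1812.02444.
\bibitem{DS} H. Dette and W. J. Studden, \emph{Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$}, Linear Algebra Appl., 345 (2002).
\bibitem{DLY} S. Dong, Y. T. Lee, and G. Ye, \emph{A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path}, STOC 2021.
\bibitem{DGR} A. Dutt, M. Gu, and V. Rokhlin, \emph{Fast algorithms for polynomial interpolation, integration, and differentiation}, SIAM J. Numer. Anal., 33 (1996).
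\bibitem{GMV} N. G\"artner, V. Magron, and F. Vallentin, \emph{Sums of squares in polynomial time}, arXiv:2606.25118.
\bibitem{GS} Y. Gu and Z. Song, \emph{A faster small treewidth SDP solver}, arXiv:2211.06033.
\bibitem{JA} R. Jakob-Chien and B. K. Alpert, \emph{A fast spherical filter with uniform resolution}, J. Comput. Phys., 136 (1997).
\bibitem{JNW} S. Jiang, B. Natura, and O. Weinstein, \emph{A faster interior-point method for sum-of-squares optimization}, ICALP 2022.
\bibitem{LSZ} Y. T. Lee, Z. Song, and Q. Zhang, \emph{Solving empirical risk minimization in the current matrix multiplication time}, COLT 2019.
\bibitem{MDJ} G. F. Machado, R. Drummond, and M. Jones, \emph{Lifting-free quadratic sum-of-squares programming}, arXiv:2607.13701.
\bibitem{Mo} G. Moroz, \emph{New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems}, FOCS 2021.
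\bibitem{N00} Yu. Nesterov, \emph{Squared functional systems and optimization problems}, in High Performance Optimization, Kluwer, 2000.
\bibitem{N04} Yu. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{PY} D. Papp and S. Y{\i}ld{\i}z, \emph{Sum-of-squares optimization without semidefinite programming}, SIAM J. Optim., 29 (2019).
\bibitem{RV} T. Roh and L. Vandenberghe, \emph{Discrete transforms, semidefinite programming, and sum-of-squares representations of nonnegative polynomials}, SIAM J. Optim., 16 (2006).
\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.
\bibitem{YR} N. Yarvin and V. Rokhlin, \emph{An improved fast multipole algorithm for potential fields on the line}, SIAM J. Numer. Anal., 36 (1999).
\end{thebibliography}

\end{document}
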